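# How many bias terms can be removed from an extreme quantile estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The refined Weissman estimator of Allouche, El Methni and Girard cancels one bias term by using two intermediate sequences. We study how many terms any method can remove. The sample is i.i.d., and its log tail quantile function is $\beta_0+\gamma\log t$ plus $m$ power terms, up to a remainder bounded by $t^{-R}$. The coefficients are unrestricted, and the exponents are only known to lie below $-r$, where $0\le r<R$. Let $m\sim c\log n$, and consider confidence intervals for the log-quantile of order $n^{-a}$, $a\ge1$, that are valid over the whole model. At every smooth distribution with a finite expansion, there is a sharp threshold $c^\star$. If $c<c^\star$, the optimal length is $n^{-\kappa+o(1)}$ with an explicit $\kappa>0$. If $c>c^\star$, no such interval shrinks. For $a=1$, $r=0$ and $R\ge1/2$, the threshold is $\frac R\pi\tan\frac{\pi}{2+4R}<\frac14$. When $r>0$, the same theory covers the tail-index. For fixed $m$, and under a Lipschitz bound, an estimator based on $2m+2$ intermediate sequences attains the minimax rate. The main tool is a sharp inequality: an exponential sum with nonpositive exponents and $N$ sign changes extrapolates to the right no worse than a polynomial of degree $N$.

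**Key words:** extreme quantile, higher-order bias, honest confidence interval, minimax rate, weighted polynomial approximation.

**Mathematics Subject Classification:** 62G32, 62G15, 62C20, 41A17.

## 1 Introduction

Let $q(\alpha)$ be the level exceeded with probability $\alpha$ by a positive heavy-tailed random variable, and let $U(t)=q(1/t)$. To estimate $q(\alpha)$ from $n$ observations when $\alpha\le1/n$, Weissman estimator [21] treats $\log U(t)$ as an affine function of $\log t$. The departure from linearity creates a bias. If this departure is only known to be $O(t^{-R})$, the tail-index cannot be estimated faster than $n^{-R/(1+2R)}$, see [9, 13].

Bias reduction models the leading departure as $\beta t^\rho$ and removes it. The correction is usually applied to the tail-index estimator [6, 11, 12]. Allouche, El Methni and Girard [1] work on the quantile itself. They take the anchor and the slope from two different intermediate sequences, chosen so that two biases cancel, see also [10]. Their largest numerical gains occur when $\rho$ is close to zero. Yet this is where one correction leaves most of the problem unsolved. The expansion of a Burr distribution contains $t^\rho,t^{2\rho},\dots$, and about $R/|\rho|$ terms must be removed to reach a remainder $t^{-R}$. Corrections of higher order have been proposed, for instance through neural networks [2]. One would like to know what each further term costs, and where the process has to stop.

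We answer both questions for confidence intervals that are valid over all expansions with $m$ unknown terms, evaluated at a smooth distribution with a finite expansion (Theorem 2). If $m\to\infty$ and $m=o(\log n)$, their optimal length is $n^{-R/(1+2R)+o(1)}$, as if the terms were absent. If $m\sim c\log n$, the exponent deteriorates according to an explicit formula, and inference breaks down beyond a critical value of $c$. For the quantile of order $1/n$, arbitrary negative exponents and $R\ge1/2$, the critical number of terms is
$$\frac R\pi\tan\Big(\frac{\pi}{2+4R}\Big)\log n .$$
This quantile tolerates strictly more terms than the tail-index does, which supports the choice made in [1] of correcting the quantile directly. For point estimation under a Lipschitz bound, we locate the threshold within a factor two (Corollary 1) and find the exact minimax rate for every fixed $m$ (Theorem 3).

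The closest statistical results known to us concern a bounded number of terms. Uniformly valid intervals under a second-order bound are studied in [7, 20]. The preprint [22] treats the tail-index under a fixed number of power terms of restricted size, and relates their cost to a Müntz distance. Here the coefficients are unbounded, the exponents may merge or (if $r=0$) approach zero, and their number may grow.

Several of our tools are classical. The interval is the projection of a confidence band, as in [15], and the lower bounds use two points, as in [13, 18]. Unknown exponents double the effective dimension, as they do in finite mixtures [14]. Potential theory has been applied to the extrapolation of analytic and completely monotone functions in [3, 5, 8], and we use the weighted theory of [19].

The results are stated in Section 2. Section 3 lists what remains open, and all proofs are given in the Appendix.

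## 2 Removing many bias terms

### 2.1 Statistical framework

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $F$ on $(0,\infty)$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Write $\bar F=1-F$, $q(\alpha)=\inf\{x:\bar F(x)\le\alpha\}$ and
$$h_F(s)=\log q(e^{-s})=\log U(e^s),\qquad s>0 .$$
Throughout, $0\le r<R<\infty$ and $\delta\in(0,1/2)$ are fixed, and
$$L=\log n,\qquad b=\frac1{1+2R},\qquad s_n=bL,\qquad \epsilon_n=n^{-Rb}.$$
We consider distributions such that
$$|h_F(s)-\beta_0-\gamma s-B(s)|\le e^{-Rs}\quad\text{for all } s\ge1, \tag{1}$$
and we call $p(s)=\beta_0+\gamma s+B(s)$ the principal part. Two families of bias functions $B$ are used.

- $\mathcal E_m$ is the set of sums $\sum_jP_j(s)e^{\rho_js}$, where $\rho_j<-r$ and the $P_j$ are real polynomials with $\sum_j(1+\deg P_j)\le m$. The class $\mathcal H_m$ consists of all $F$ satisfying (1) with $\gamma>0$ and $B\in\mathcal E_m$. It is the Hall–Welsh class with $m$ terms, logarithmic factors being allowed.
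- $\mathcal V_N$ is the set of pointwise limits on $[1,\infty)$ of finite sums $\sum_jb_je^{-r_js}$, $0\le r_1<r_2<\cdots$, whose coefficients $(b_j)$ change sign at most $N$ times. The class $\mathcal S_m$ consists of all $F$ satisfying (1) with $e^{rs}B(s)\in\mathcal V_{m-1}$.

Each element of $\mathcal E_m$ is a locally uniform limit of sums of $m$ pure exponentials, so that $\mathcal H_m\subset\mathcal S_m$. The class $\mathcal S_m$ is much larger. It allows infinitely many terms, and even a continuum of exponents, provided that they form at most $m$ blocks of constant sign.

The targets are $\vartheta_a(F)=\log q(n^{-a})$ for $1\le a<\infty$. When $r>0$, we also allow $a=\infty$ and set $\vartheta_\infty(F)=\gamma$. An interval is *honest* over a class if it contains $\vartheta_a(F)$ with probability at least $1-\delta$ for every $F$ in the class.

Let $\bar F_n$ be the empirical survival function and $z_n=1+\sqrt{\log(2n/\delta)}$. We define $I_{n,m}$ as the convex hull of the values $\vartheta_a(G)$, where $G\in\mathcal S_m$ satisfies
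$$\sup_x\Big|\sqrt{n\bar F_n(x)}-\sqrt{n\bar G(x)}\Big|\le z_n. \tag{2}$$
This requires neither a choice of threshold nor an estimator of the exponents. Every statement on $I_{n,m}$ below holds on the event that $G=F$ satisfies (2), so measurability plays no role.

Lengths are evaluated at *regular* distributions. We call $F$ regular if $h_F$ is $C^2$ on $(0,\infty)$, $h_F'(s)\to\gamma>0$, $h_F''$ is bounded at infinity, and
$$h_F(s)=\beta_0+\gamma s+B(s)+o(e^{-Rs})\quad\text{as } s\to\infty,$$
with $B\in\mathcal E_J$ for some $J$. By the Weierstrass theorem, the function $e^{Rs}(h_F-p)$ can be approximated uniformly on $[1,\infty)$ by sums $\sum_{j\ge1}a_je^{-js}$. After increasing $J$, we may thus assume that
$$|h_F(s)-p(s)|\le\tfrac12e^{-Rs}\quad\text{for all } s\ge1. \tag{3}$$
In particular, a regular distribution belongs to $\mathcal H_m$ for all large $m$.

### 2.2 An extrapolation inequality

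The first result reduces the nonlinear family $\mathcal V_N$ to polynomials, with no loss of constant.

**Theorem 1.** *Let $f\in\mathcal V_N$ and $1\le x_0<\dots<x_N\le S$. Then*
$$|f(S)|\le\sum_{i=0}^N|f(x_i)|\prod_{j\ne i}\frac{S-x_j}{|x_i-x_j|}. \tag{4}$$
*Moreover, let $w$ be positive and continuous on a nondegenerate compact interval $E\subset[1,\infty)$. There is a polynomial $T$ of degree at most $N$, with $|T|\le w$ on $E$, such that*
$$\max\{|f(S)|:\ f\in\mathcal V_N,\ |f|\le w\text{ on }E\}=T(S)\quad\text{for all } S\ge\max E .$$

For sums of $N+1$ terms, this is of the same nature as the comparison theorems for Müntz systems in [4]. The passage from the number of terms to the number of sign changes uses the Markov–Krein bracketing argument [17]. As in [1], one builds extrapolation rules whose bias vanishes at prescribed exponents. Here these exponents are the sign changes, so that the total bias has a known sign.

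### 2.3 Asymptotic analysis

We first define the exponent. Let $\Omega=\tan(\pi b(r+1/2))\in(0,\infty)$. For $v\in(b,1]$, put
$$\omega=\min\Big\{\Omega,\sqrt{\frac b{v-b}}\Big\},\qquad u=b-\omega^2(v-b),\qquad \lambda=\frac12+r-\frac{\arctan\omega}{\pi b}.$$
Then $u\ge0$, $\lambda\ge0$ and $\lambda u=0$. The relation
$$c=\frac{\omega(v-b)}{2\pi b}+\frac{\lambda v}2 \tag{5}$$
defines a continuous increasing bijection from $v\in(b,1]$ to $c\in(0,c_1]$, where $c_1$ is the value at $v=1$. Given $c$, and hence $v$, let
$$\zeta(x)=\sqrt{\frac{x-v}{x-u}},\qquad \psi(x)=\frac12-\frac{\arctan(\omega\zeta(x))}{\pi b}-\lambda\zeta(x),$$
$$\kappa(c,a)=\frac{1-v}2-\int_v^a\max\{\psi(x),0\}\,dx. \tag{6}$$
Set also $\kappa(0,a)=Rb=R/(1+2R)$.

**Lemma 1.**

(i) *The function $\kappa(\cdot,a)$ is continuous and strictly decreasing on $[0,c_1]$, and has a unique zero $c^\star(a)$. One has $c^\star(1)=c_1$, and $0<c^\star(a)<c_1$ for $a>1$.*

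(ii) *One has $c_1<(1+2r)/4$ and*
$$c_1=\begin{cases}R\Omega/\pi&\text{if }2R\Omega^2\le1,\\[1mm] \dfrac{1+2r}4+\dfrac{\sqrt{2R}}{2\pi}-\dfrac{1+2R}{2\pi}\arctan\dfrac1{\sqrt{2R}}&\text{otherwise.}\end{cases}$$
*When $r=0$, the first case is $R\ge1/2$.*

(iii) *If $r>0$ and $2R\Omega^2\le1$, then*
$$\kappa(c,\infty)=\frac R{1+2R}-c\log\frac{\sin(\pi b(1+r))}{\sin(\pi br)} .$$

We can now state the main result.

**Theorem 2.** *Let $1\le a<\infty$, or let $a=\infty$ and $r>0$.*

(i) *For all $n$ and $m\ge1$, the interval $I_{n,m}$ is honest over $\mathcal S_m$.*

*Suppose now that $F$ is regular, $m\to\infty$ and $m/\log n\to c\in[0,\infty)$. Probabilities are computed under $F$.*

(ii) *If $c<c_1$ and $\varepsilon>0$, then for large $n$ the length of $I_{n,m}$ is at most $n^{-\kappa(c,a)+\varepsilon}$ with probability at least $1-\delta$.*

(iii) *If $c<c_1$ and $\varepsilon>0$, then every interval that is honest over $\mathcal H_m$ has length at least $n^{-\kappa(c,a)-\varepsilon}$ with probability at least $1-2\delta-o(1)$.*

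(iv) *If $c>c^\star(a)$, there is $\varepsilon>0$ such that, for large $n$, every interval that is honest over $\mathcal H_m$ has length at least $\varepsilon$ with probability at least $(1-2\delta)/2$.*

The upper bound holds for the large class $\mathcal S_m$, and the lower bounds hold for the small class $\mathcal H_m$. A whole block of terms of one sign therefore costs no more than a single term. The exponent does not depend on $F$, so an exactly Pareto sample is no easier than any other regular one.

The proof also shows which observations are needed. For $c<c_1$, it only uses the band (2) at exceedance probabilities larger than about $n^{-v}$. The breakdown for $a=1$ occurs exactly when this range reaches the sample maximum.

**Corollary 1.** *Fix $\Gamma>0$, let $a$ be as in Theorem 2 and let $m/\log n\to c>0$. Consider the members of $\mathcal H_m$ for which $h_F$ is $\Gamma$-Lipschitz on $[1/2,\log n]$. If $c<c^\star(a)/2$, some estimator of $\vartheta_a$ has error at most $n^{-\kappa(2c,a)+o(1)}$ with probability at least $1-1/n$, uniformly over this class. If $c>c^\star(a)$, no estimator is uniformly consistent over it.*

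For fixed $m$, the logarithmic factors can be identified, and finitely many intermediate sequences suffice. Let $\alpha_n\le1/n$, $S=\log(1/\alpha_n)$ and $M=\lfloor S-s_n\rfloor$. Set
$$x_i=S-M+i,\qquad k_i=\lfloor ne^{-x_i}\rfloor,\qquad i=0,\dots,2m+1 .$$
Enumerate the functions $p(s)=\beta_0+\gamma s+\sum_{j=1}^m\beta_je^{\rho_js}$ with rational parameters and $\rho_j<-r$. Let $\hat p$ be the first one that minimises
$$\max_i|\log X_{n-k_i,n}-p(x_i)|$$
to within $1/n$, and put $\hat q_n=\exp\hat p(S)$. For $m=0$ this is, up to rounding, a Weissman estimator whose slope is the log-ratio of two order statistics.

**Theorem 3.** *Fix $m\ge0$ and $\Gamma>0$. Consider the members of $\mathcal H_m$ for which $h_F$ is $\Gamma$-Lipschitz on $[1,\infty)$. Let*
$$\varrho_n=\begin{cases}n^{-R/(1+2R)}\log(1/\alpha_n)&\text{if } r>0,\\ n^{-R/(1+2R)}\{\log(1/\alpha_n)\}^{2m+1}&\text{if } r=0,\end{cases}$$
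*and assume that $\varrho_n\to0$. Then $\log(\hat q_n/q(\alpha_n))=O_P(\varrho_n)$ uniformly over the class. Conversely, there is $\varepsilon>0$ such that, for large $n$, any estimator of $\log q(\alpha_n)$ errs by at least $\varepsilon\varrho_n$ with probability at least $1/4$ at some member of the class.*

When the exponents may approach zero, each unknown term thus costs exactly a factor $\log^2(1/\alpha_n)$. In the same class, with $r=0$ and $m\ge1$, the tail-index cannot be estimated with uniform consistency. Indeed, for $0<\gamma'<\gamma\le\Gamma$, the distribution with $h(s)=\gamma's+(\gamma-\gamma')(1-e^{-\theta s})/\theta$ has tail-index $\gamma'$. As $\theta\to0$, it converges in total variation to the Pareto distribution with tail-index $\gamma$.

### 2.4 Examples

**Usual distributions.** Consider the Burr, generalised Pareto, Fréchet, Fisher, inverse Gamma and absolute Student distributions, with the values of $(\gamma,\rho)$ listed in [1, Table 1]. In each case, $h_F(s)-\gamma s$ is a convergent power series in $e^{\rho s}$ for large $s$, by the analytic inverse function theorem. These distributions are therefore regular for every $R$ and every $r<|\rho|$. So is the NHW distribution of [1], for which $h_F(s)=\gamma s+se^{\rho s}/2$.

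**Values of the threshold.** For $r=0$ and $\alpha=1/n$, Lemma 1(ii) gives:

| $R$ | $1/4$ | $1/2$ | $1$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| $c^\star(1)$ | 0.134 | 0.159 | 0.184 | 0.207 | 0.25 |

For $r>0$ and $R\to\infty$, the thresholds for the quantile of order $1/n$ and for the tail-index tend respectively to
$$\frac{1+2r}4\qquad\text{and}\qquad\frac1{2\log(1+1/r)} .$$
In this limit, the ratio of sines in Lemma 1(iii) becomes the classical Müntz factor $1+1/r$.

## 3 Conclusion

In the model (1), the number of unknown bias terms that honest inference can accommodate grows like $\log n$, with an explicit constant. Below this limit, the optimal exponent is that of a weighted extrapolation problem for polynomials.

We have not settled the critical case $c=c^\star(a)$, nor the factor two in Corollary 1. The procedures take $m$, $r$ and $R$ as inputs and involve nonconvex optimisation. Their efficient computation and their behaviour at practical sample sizes are not studied here.

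## Appendix: proofs

The letter $C$ denotes constants that do not depend on $n$. Put
$$W(s)=\max\{e^{-Rs},n^{-1/2}e^{s/2}\},\qquad Q(x)=\max\{-Rx,(x-1)/2\},$$
so that $W(xL)=n^{Q(x)}$. The minimum of $W$ is $\epsilon_n$, attained at $s_n$. Since $W$ grows exponentially on both sides of $s_n$,
$$\Big|\int_{s_n}^sW(y)\,dy\Big|\le CW(s). \tag{7}$$
We use the following classical fact, see [4, 17]. A nonzero real exponential polynomial with real exponents and $N+1$ terms has at most $N$ real zeros, both being counted with multiplicity.

**Proof of Theorem 1.** It suffices to prove (4) for a finite sum $f=\sum_jb_je^{-r_js}$ and for $S>x_N$. After replacing $f$ by $-f$ if necessary, there are $0<t_1<\dots<t_N$ such that
$$b_j\prod_{l=1}^N(t_l-r_j)\ge0\quad\text{for all } j .$$
(If there are fewer than $N$ sign changes, put the remaining $t_l$ beyond all the $r_j$.) Let $t_0=0$, and choose $d_0,\dots,d_N$ so that
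$$e(t)=e^{-tS}-\sum_{i=0}^Nd_ie^{-tx_i}$$
vanishes at $t_0,\dots,t_N$. The function $e$ has at most $N+2$ terms, so these are its only zeros and they are simple. It is positive near $-\infty$, and hence has the sign of $\prod_{l=0}^N(t_l-t)$. Thus $\sum_jb_je(r_j)\le0$.

The same construction with the nodes $x_1,\dots,x_N$ and the exponents $t_1,\dots,t_N$ gives coefficients $d_i'$ and the opposite inequality. Therefore
$$\sum_{i=1}^Nd_i'f(x_i)\le f(S)\le\sum_{i=0}^Nd_if(x_i). \tag{8}$$

To bound the coefficients, we use the Harish-Chandra–Itzykson–Zuber formula [16]:
$$\det(e^{-t_lx_i})=C_N\prod_{l<l'}(t_{l'}-t_l)\prod_{i<i'}(x_{i'}-x_i)\int\exp\Big(-\sum_{l,i}t_lx_i|U_{li}|^2\Big)dU,$$
where $C_N\ne0$ and $dU$ is the Haar probability on the unitary group. Since all $t_l\ge0$, the integral does not increase when $x_i$ is replaced by $S$. Cramer's rule then gives
$$|d_i|\le|\ell_i(S)|,\qquad\text{where}\quad \ell_i(S)=\prod_{j\ne i}\frac{S-x_j}{x_i-x_j}.$$
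Similarly, $|d_i'|\le|\ell_i(S)|(x_i-x_0)/(S-x_0)\le|\ell_i(S)|$. Together with (8), this proves (4).

By Chebyshev's alternation theorem, there are a polynomial $T$ of degree at most $N$ and points $x_0<\dots<x_N$ in $E$ such that $|T|\le w$ on $E$ and $T(x_i)=(-1)^{N-i}w(x_i)$. Lagrange's formula gives $T(S)=\sum_i|\ell_i(S)|w(x_i)$, so (4) yields $|f(S)|\le T(S)$. Finally, $T\in\mathcal V_N$, since it is the limit as $\theta\downarrow0$ of $T((1-e^{-\theta s})/\theta)$, a sum of at most $N+1$ exponentials. ■

The next lemma solves the associated weighted equilibrium problem.

**Lemma 2.** *Let $0<c\le c_1$. There are a positive measure $\sigma$ of mass $c$ on $[u,v]$ and a constant $V_0$ such that $V(z)=V_0+\int\log|z-y|\,\sigma(dy)$ is continuous on $\mathbb C$ and*
$$V(x)-rx=Q(x)\ \text{ on }[u,v],\qquad V(x)-rx\le Q(x)\ \text{ on }[0,\infty),\qquad V'=\psi+r\ \text{ on }(v,\infty).$$
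*In particular, $-\kappa(c,a)=\max_{v\le x\le a}\{V(x)-rx\}$.*

**Proof.** Extend $\zeta$ to $\mathbb C\setminus[u,v]$ with $\operatorname{Re}\zeta>0$. It maps the upper half-plane into the first quadrant, so $\operatorname{Im}\psi<0$ there. Also $\psi$ is real on $\mathbb R\setminus[u,v]$. At infinity,
$$\psi(z)+r=\frac{v-u}{2z}\Big(\frac{\omega}{\pi b(1+\omega^2)}+\lambda\Big)+O(z^{-2})=\frac cz+O(z^{-2}), \tag{9}$$
because $v-u=(1+\omega^2)(v-b)$ and $\lambda u=0$. The Nevanlinna representation gives $\psi(z)+r=\int\sigma(dy)/(z-y)$, with $\sigma$ as stated.

On the real axis, $\psi$ has only a logarithmic singularity at $b$ and at worst an inverse square root singularity at $u$. Hence $V$ is continuous, with derivative $\operatorname{Re}\psi+r$ along the axis. Choose $V_0$ so that $V(v)-rv=Q(v)$.

On $(u,v)$, $\omega\zeta$ is purely imaginary, with modulus less than one exactly on $(b,v)$. Thus $\operatorname{Re}\psi=1/2$ on $(b,v)$, and $\operatorname{Re}\psi=1/2-1/(2b)=-R$ on $(u,b)$. This proves the equality. On $(v,\infty)$, $\psi$ decreases from $1/2$ to $-r$. If $u>0$, then $\lambda=0$ and $\psi>-R$ on $[0,u)$. These two facts prove the inequality, and the last assertion follows from (6). ■

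**Proof of Lemma 1.** (i) Continuity, including at $c=0$, follows from (6) and the bound $\psi(x)\le\min\{1/2,\ c/(x-v)-r\}$. At $v=1$, we have $\kappa(c_1,1)=0$ and $\kappa(c_1,a)<0$ for $a>1$. For $v<1$, we have $\kappa(c,1)>0$.

It remains to prove strict monotonicity. Let $0<c<\tilde c$, and mark with a tilde the quantities associated with $\tilde c$. By the preceding remarks we may assume that $a>\tilde v$. The function
$$V(z)+(\tilde c-c)\log|z/\tilde v|-\tilde V(z)$$
is subharmonic off $[\tilde u,\tilde v]$, bounded at infinity and nonpositive on that interval. It is therefore nonpositive everywhere, so $V(x)<\tilde V(x)$ for $x>\tilde v$. For $v\le x\le\tilde v$, we have $V(x)-rx\le Q(\tilde v)<-\kappa(\tilde c,a)$. Hence $\kappa(c,a)>\kappa(\tilde c,a)$.

(ii) The formulas are (5) at $v=1$, since $(1-b)/b=2R$. The bound follows from (9) and $\omega/(1+\omega^2)<\arctan\omega$. When $r=0$, the condition $2R\Omega^2\le1$ reads $\sin^2(\pi b/2)\le b$, that is, $b\le1/2$.

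(iii) Here $\omega=\Omega$ and $\lambda=0$ for all $v\le1$. The identities
$$1-\zeta^2=\frac{v-u}{x-u},\qquad 1+\omega^2\zeta^2=\frac{(v-u)(x-b)}{(v-b)(x-u)}$$
give $(x-b)\psi'=-2c\zeta'/(1-\zeta^2)$. Consequently, for $x\ge v$,
$$V(x)-rx=-Rb+(x-b)\psi(x)+c\log\frac{1+\zeta(x)}{1-\zeta(x)},$$
since both sides have the same derivative and agree at $v$. The maximum is attained where $\psi=0$, that is, where $\zeta=\tan(\pi b/2)/\Omega$. Substitution gives the result. ■

Write $\Delta f(s)=f(s+2)-2f(s+1)+f(s)$. For every integer $M\ge1$,
$$f(x+M)=f(x)+M\{f(x+1)-f(x)\}+\sum_{j=0}^{M-2}(M-1-j)\Delta f(x+j). \tag{10}$$
The operator $\Delta$ annihilates affine functions and multiplies each exponential by a nonnegative number. Therefore
$$f(s)=\beta+\gamma's+e^{-rs}g(s),\ \ g\in\mathcal V_N\quad\Longrightarrow\quad e^{rs}\Delta f(s)\in\mathcal V_N. \tag{11}$$

**Lemma 3.** *Let $N/L\to c\in(0,c_1)$. Let $f$ be as in (11), with $|f|\le W$ on $[1,vL+3]$. Then, uniformly in $f$, we have $|f(aL)|\le n^{-\kappa(c,a)+o(1)}$ for each $1\le a<\infty$. If $r>0$, we also have $|\gamma'|\le n^{-\kappa(c,\infty)+o(1)}$.*

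**Proof.** On $E=[1,vL+1]$ we have $|\Delta f|\le CW$. Apply Theorem 1 with $w(s)=W(s)e^{rs}$. It gives $|\Delta f(s)|\le Ce^{-rs}T(s)$ for $s\ge vL+1$. The function
$$\frac1L\log|T(1+Lz)|-\frac N{cL}V(z)$$
is subharmonic off $[u,v]$ and bounded above at infinity. By Lemma 2, it is at most $o(1)$ on $[u,v]$, and hence everywhere. Thus, uniformly in $x\ge v$,
$$|\Delta f(1+xL)|\le n^{\{N/(cL)\}V(x)-rx+o(1)}. \tag{12}$$
On $[s_n,vL+1]$, we have $|\Delta f|\le Cn^{(v-1)/2}\le Cn^{-\kappa(c,a)}$. For finite $a$, it follows that $|\Delta f|\le n^{-\kappa(c,a)+o(1)}$ on $[s_n,aL]$. Apply (10) from the point $x\in[s_n,s_n+1)$ such that $aL-x$ is an integer. The first two terms are $O(L\epsilon_n)$, and $\epsilon_n\le n^{-\kappa(c,a)}$. This proves the first claim.

If $r>0$, then $e^{-rs}g(s)\to0$, because $g$ grows at most polynomially by (4). Hence
$$\gamma'=f(s_n+1)-f(s_n)+\sum_{j\ge0}\Delta f(s_n+j).$$
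Since $V(x)=O(\log x)$, (12) shows that the terms with $s_n+j>AL$ contribute at most $n^{-rA/2+o(1)}$ when the constant $A$ is large. The other $O(L)$ terms are bounded as before. ■

The lower bounds rely on the following perturbation lemma.

**Lemma 4.** *Suppose that $0<\gamma_-\le h_F'\le\gamma_+$ and $|h_F''|\le\gamma_+$ on $[s_n,\infty)$. Let $f$ be $C^1$, with $f(s_n)=0$, $f'\ge-\gamma_-/2$ on $[s_n,\infty)$, and $|f|+|f'|\le1$ on $[s_n,y]$. Then $h_G=h_F+f\mathbf 1_{[s_n,\infty)}$ defines a distribution $G$, and*
$$\mathrm{TV}(F^n,G^n)^2\le Cn\Big(\int_{s_n}^y(f^2+f'^2)e^{-s}\,ds+e^{-y}\Big),$$
*where $C$ depends only on $\gamma_-$ and $\gamma_+$.*

**Proof.** The map $\chi=h_F^{-1}\circ h_G$ is an increasing $C^1$ bijection of $[s_n,\infty)$. The two distributions agree below $q(e^{-s_n})$. Above this level, apply the transformation $h_F^{-1}\circ\log$. Their densities at $\chi(s)$ become $e^{-\chi(s)}$ and $e^{-s}/\chi'(s)$. The squared Hellinger distance is therefore at most
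$$\int_{s_n}^y\Big(1-\sqrt{\chi'(s)e^{s-\chi(s)}}\Big)^2e^{-s}\,ds+e^{-y}+e^{-\chi(y)}.$$
On $[s_n,y]$, we have $|\chi(s)-s|\le|f(s)|/\gamma_-$. Since $\chi'=(h_F'+f')/(h_F'\circ\chi)$, we also have $|\chi'-1|\le C(|f|+|f'|)$. To conclude, note that $\mathrm{TV}(F^n,G^n)^2$ is at most $n$ times the squared Hellinger distance. ■

**Proof of Theorem 2.** (i) If $Z$ is binomial with parameters $(n,\pi_0)$, Chernoff's bound gives $\mathbb P(|\sqrt Z-\sqrt{n\pi_0}|\ge z)\le2e^{-z^2}$. Apply this to the uniform empirical distribution function at $\pi_0=j/n$, $j=1,\dots,n$. Interpolating by monotonicity costs at most $\sqrt{j+1}-\sqrt j\le1$. By the quantile transformation, $G=F$ satisfies (2) with probability at least $1-\delta$.

(ii) Assume first that $c>0$. If $F$ and $G$ both satisfy (2), then $|\sqrt{\bar F}-\sqrt{\bar G}|\le\eta_n:=2z_n/\sqrt n$. Hence
$$h_F\big(s-2\log(1+\eta_ne^{s/2})\big)\le h_G(s)\le h_F\big(s-2\log(1-\eta_ne^{s/2})\big)$$
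whenever $\eta_ne^{s/2}<1$. Since $v<1$ and $h_F$ is Lipschitz on $[1/2,\infty)$, this gives, for large $n$,
$$|h_G-h_F|\le Cz_nW\quad\text{on }[1,vL+3]. \tag{13}$$
By (1), the difference $f$ of the principal parts obeys the same bound. Adding one exponential to a sum creates at most two sign changes, so $f$ has the form (11) with $N=m-1+2J$. Apply Lemma 3 to $f/(Cz_n)$. For finite $a$, the two remainders at $aL$ add at most $2n^{-aR}\le2\epsilon_n$. This proves (ii) for $c>0$. The case $c=0$ follows because the classes are nested and $\kappa$ is continuous.

(iii) If an interval is honest over a class containing $F$ and $G$, then under $F$ it contains both $\vartheta_a(F)$ and $\vartheta_a(G)$ with probability at least
$$1-2\delta-\mathrm{TV}(F^n,G^n). \tag{14}$$
We construct $G$ by Lemma 4. By (3), it belongs to $\mathcal H_m$ as soon as $f$ is an affine function plus an element of $\mathcal E_{m-J}$ and $|f|\le e^{-Rs}/2$ on $[1,s_n]$.

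For $c=0$, take $f(s)=\epsilon_n(s-s_n)/L$ and $y=2L$. The total variation tends to zero, and the target moves by at least $\epsilon_n/L$. From now on, let $c>0$.

*Step 1: a nearly extremal polynomial.* Let $N=m-J-1$, and let $y_1,\dots,y_N$ be the quantiles of $\sigma/c$ of orders $(j-1/2)/N$. The measures $L^{-1}\sum_j\delta_{y_j}$ converge weakly to $\sigma$. Hence $L^{-1}\sum_j\log|x-y_j|\to V(x)-V_0$ for $x>v$, and
$$\limsup_n\ \sup_{0\le x\le2}\Big(\frac1L\sum_j\log|x-y_j|-V(x)+V_0\Big)\le0 .$$
To obtain the second statement, replace $|x-y|$ by $\max(|x-y|,\tau)$, which makes the convergence uniform. Then let $\tau\downarrow0$, using Dini's theorem and the continuity of $V$. By Lemma 2, a suitable positive multiple $P$ of $\prod_j(s-Ly_j)$ satisfies
$$e^{-rs}|P(s)|\le W(s)/L^2\ \text{ on }[0,2L],\qquad P(xL)=n^{V(x)+o(1)}\ \text{ for each } x>v. \tag{15}$$

*Step 2: the perturbation.* For $\theta>0$, define $f$ by $f(s_n)=f'(s_n)=0$ and
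$$f''(s)=e^{-(r+\theta)s}P\Big(\frac{1-e^{-\theta s}}\theta\Big). \tag{16}$$
Then $f$ is an affine function plus at most $N+1$ exponentials, with exponents $-(r+j\theta)$, $1\le j\le N+1$. Fix $x\in(v,a)$ such that
$$V(x)-rx>\max\{-\kappa(c,a)-\varepsilon/2,\ (v-1)/2\}.$$
This is possible because $\psi(v)=1/2>0$. Choose $\theta=\theta_n$ so small that $f''\ge0$ on $[vL+1,\infty)$, and that $|f''-e^{-rs}P|\le1/n$ on $[0,(x+2)L]$.

By (7) and (15), $|f|+|f'|\le CW/L^2$ on $[0,2L]$. Together with the convexity of $f$ beyond $vL+1$, this gives $f'\ge-o(1)$ on $[s_n,\infty)$. Thus $G\in\mathcal H_m$, and Lemma 4 with $y=L+\log L$ gives $\mathrm{TV}(F^n,G^n)\to0$.

*Step 3: the separation.* The difference $\vartheta_a(G)-\vartheta_a(F)$ equals
$$\int_{s_n}^{aL}(aL-s)f''(s)\,ds\quad\text{if } a<\infty,\qquad \int_{s_n}^\infty f''(s)\,ds\quad\text{if } a=\infty.$$
The range $[s_n,vL+1]$ contributes at most $n^{(v-1)/2+o(1)}$ in absolute value. The integrand is nonnegative afterwards, and $[xL,xL+1]$ contributes at least $n^{V(x)-rx+o(1)}$. The difference therefore exceeds $n^{-\kappa(c,a)-\varepsilon}$ for large $n$, and (14) concludes.

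(iv) If $a>1$, choose $c'$ with $c^\star(a)<c'<\min(c,c_1)$. Apply (iii) to $\mathcal H_{\lfloor c'L\rfloor}\subset\mathcal H_m$, noting that $\kappa(c',a)<0$.

Let now $a=1$, and put $\eta=(c-c_1)/2$. As $v\uparrow1$, we have $\psi(1)\to1/2$. We can thus choose $c'<c_1$ whose associated function $\psi$ satisfies $\mu:=\psi(1)+\eta>1/2$. Let $v$ and $V$ refer to $c'$, and let $P$ be the polynomial of Step 1 with degree $\lfloor c'L\rfloor$. For a small constant $\tau>0$, define
$$w(s)=\tau\,(s/L)^{\lfloor\eta L\rfloor}e^{-r(s-L)}P(s)/P(L).$$
For large $n$, this is $e^{-rs}$ times a polynomial of degree at most $m-J-1$.

The function $w$ is log-concave on $(vL,\infty)$, and its logarithmic derivative tends to $\mu$ uniformly on $[L-1,L]$. Hence $w\ge\tau/C$ on $[L-1,L]$, and
$$0\le w(s)\le\tau e^{\mu_n(s-L)}\quad\text{for } s\ge vL,$$
where $\mu_n\to\mu$. Moreover,
$$r-V(1)=\int_v^1(1/2-\psi)\le(1-v)(1/2-\psi(1)),\qquad v^{\lfloor\eta L\rfloor}\le n^{-(1-v)\eta+o(1)}.$$
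With (15), this gives $|w|\le n^{-\eta'}W$ on $[0,vL]$, for some $\eta'\in(0,1/2)$.

Define $f$ from the polynomial $e^{rs}w(s)$ as in Step 2, with $\theta$ small. On $[0,2L]$,
$$|f|+|f'|\le Cn^{-\eta'}W+C\tau e^{\mu_n(s-L)}\mathbf 1_{\{s\ge vL\}} .$$
Also $f'\ge-o(1)$ on $[s_n,\infty)$, and $f(L)\ge\tau/C-o(1)$. For a fixed $y_0$ and small enough $\tau$, we have $G\in\mathcal H_m$, and Lemma 4 with $y=L+y_0$ gives
$$\mathrm{TV}(F^n,G^n)^2\le C(y_0)\tau^2+Ce^{-y_0}+o(1).$$
Choose $y_0$ large, and then $\tau$ small, so that the total variation is at most $(1-2\delta)/2$. Then (14) concludes. ■

**Proof of Corollary 1.** Let $v$ be associated with $2c$, and let $\hat h(s)=\log X_{n-\lfloor ne^{-s}\rfloor,n}$. Take $\delta=1/n$ in (2). The argument leading to (13), with $G$ the empirical distribution, gives $|\hat h-h_F|\le Cz_nW$ on $[1,vL+3]$ with probability at least $1-1/n$.

Choose $\hat p$ minimising $\sup_{[1,vL+3]}|\hat h-p|/W$ to within one, among the principal parts with $m$ pure exponentials and rational parameters. If $p$ is the principal part of $F$, then $|\hat p-p|\le Cz_nW$ on this interval. Lemma 3 applies with $N=2m-1$, and proves the first claim.

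For the second claim, take $F$ Pareto with $\gamma=\Gamma/2$, and take $G$ from the proof of Theorem 2(iv). Since $|f'|$ can be made at most $\Gamma/2$ on $[s_n,L]$, both distributions belong to the class. Their targets stay a fixed distance apart, while $\mathrm{TV}(F^n,G^n)\le1/2$. ■

**Proof of Theorem 3.** *Upper bound.* The variable $\log X_{n-k,n}$ is distributed as $h_F(E_{n-k,n})$, where $E_{n-k,n}$ is a standard exponential order statistic. The latter has mean $\log(n/k)+O(1/k)$ and variance at most $1/k$. Each $k_i$ is of order $\epsilon_n^{-2}$, and $x_i\ge s_n$. If $p$ is the principal part of $F$, then (1) and the Lipschitz bound give, uniformly over the class,
$$\max_i|\log X_{n-k_i,n}-p(x_i)|=O_P(\epsilon_n).$$
Thus $f=\hat p-p$ satisfies $D:=\max_i|f(x_i)|=O_P(\epsilon_n)$.

If $m=0$, then $\Delta f=0$. If $m\ge1$, then $e^{rs}\Delta f\in\mathcal V_{2m-1}$ by (11). Inequality (4) at the nodes $x_0,\dots,x_{2m-1}$ yields
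$$|\Delta f(x_0+j)|\le CD(1+j)^{2m-1}e^{-rj},\qquad j\ge0 .$$
By (10), $|f(S)|$ is at most $CDM$ if $r>0$, and at most $CDM^{2m+1}$ if $r=0$. The remainder $e^{-RS}\le\epsilon_n$ is negligible.

*Lower bound.* The case $r>0$ follows from the construction below with $m=0$, since $\mathcal H_0\subset\mathcal H_m$. Let therefore $r=0$, and set
$$g_0(x)=\Gamma/2+\beta\sum_{j=1}^me^{-jx},$$
with $\beta>0$ so small that $g_0\le3\Gamma/4$ on $[-1,\infty)$.

For $g(x)=\gamma+\sum_{j=1}^m\beta_je^{-r_jx}$, consider the map from the $2m+1$ parameters to $(g(0),\dots,g^{(2m)}(0))$. Its Jacobian at $g_0$ is a nonzero multiple of the Wronskian of the functions $1$, $e^{-jx}$ and $xe^{-jx}$, so it does not vanish. There is thus a smooth curve $g_\tau$ in this family along which the derivatives at zero of order less than $2m$ are constant, while the derivative of order $2m$ increases by $\tau$. For small $\tau>0$,
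$$|g_\tau(x)-g_0(x)|\le C\tau\min(1,x^{2m}),\qquad x\ge-1 .$$
The function $d=\partial_\tau g_\tau|_{\tau=0}$ has at most $2m+1$ terms and a zero of order $2m$ at the origin, with $d^{(2m)}(0)=1$. It has no other zero, so $d>0$ on $(0,\infty)$.

For a small constant $\varepsilon'>0$, let $\tau=\varepsilon'\epsilon_nS^{2m}$, which tends to zero. Define
$$h_F(s)=S\int_0^{(s-s_n)/S}g_0,\qquad f(s)=S\int_0^{(s-s_n)/S}(g_\tau-g_0),$$
and let $G$ be as in Lemma 4. For all $s>0$,
$$|f'(s)|\le C\min\{\tau,\ \varepsilon'\epsilon_n|s-s_n|^{2m}\},\qquad |f(s)|\le C\varepsilon'\epsilon_n|s-s_n|^{2m+1}.$$
For $s\le s_n$, we have $e^{-Rs}=\epsilon_ne^{R(s_n-s)}$, so $|f(s)|\le e^{-Rs}$ there if $\varepsilon'$ is small. Both $h_F$ and $h_F+f$ are principal parts with $m$ terms. Hence $F$ and $G$ belong to the class.

Since $n\epsilon_n^2e^{-s_n}=1$, Lemma 4 with $y=2L$ gives $\mathrm{TV}(F^n,G^n)^2\le C\varepsilon'^2+o(1)$, which is at most $1/4$ for small $\varepsilon'$. Finally, $(S-s_n)/S\in[1-b,1]$, so that
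$$f(S)\ge S\tau\Big(\int_0^{1-b}d-O(\tau)\Big)\ge\varepsilon'\varrho_n/C .$$
Any estimator errs by at least $f(S)/2$ with probability at least $1/4$ under one of $F$ and $G$. ■
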